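# STRONG CONVERGENCE OF A MANN TYPE TSENG METHOD FOR QUASI-MONOTONE VARIATIONAL INEQUALITIES WITH A POTENTIAL AND AN ARBITRARY ZERO SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Dong proved that a Mann type Tseng method converges strongly for a Lipschitz continuous, sequentially weakly continuous, quasi-monotone operator with a dual solution, provided that no weak cluster point of the iterates is a zero of the operator. We show that the weak continuity and the assumption on zeros can both be dropped when the operator is the $L$-Lipschitz gradient of a quasi-convex function: every bounded run then converges in norm to a solution. We require either a limiting stepsize below $1/(3L)$, or a modified stepsize rule that uses function values and needs no knowledge of $L$. For a general Lipschitz quasi-monotone operator with a dual solution, it suffices to impose the gradient structure and the stepsize bound when certain cluster points occur, and the gradient structure is then needed only on a spherical shell. This contains the theorem of Li and Dong. A planar example shows that a nonnegative multiple of a gradient does not suffice.

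**Keywords.** Quasi-convex function; Quasi-monotone mapping; Strong convergence; Tseng's extragradient method; Variational inequality problem.

**2020 Mathematics Subject Classification.** 47J20, 65K15, 90C26.

## 1. Introduction

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $\mathscr H$, and let $A:\mathscr H\to\mathscr H$. The *variational inequality problem* (VIP) asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,\tag{1.1}$$

and its *dual* asks for $x^*\in C$ with

$$\langle Ax,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.2}$$

Their solution sets are written $S$ and $S_D$. The set $S_D$ is closed and convex, and $S_D\subseteq S$ if $A$ is continuous.

For monotone Lipschitz operators, Korpelevich's extragradient method [9] solves (1.1) with two projections per iteration. Tseng [17] needs only one:

$$y^k=P_C(x^k-\lambda Ax^k),\qquad x^{k+1}=y^k-\lambda(Ay^k-Ax^k).$$

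Norm convergence is usually obtained by adding a vanishing pull towards a fixed point, as in Halpern's iteration [6].

A quasi-monotone operator may have zeros outside $S_D$, and results for methods of this kind restrict such zeros. Liu and Yang [11] proved weak convergence when there are finitely many. The strong convergence theorems of Alakoya, Mewomo, and Shehu [1] assume that $A$ does not vanish on $C$. Nonvanishing assumptions remain in the recent theorems of [14, 18]. The result closest to ours is the following one of Li and Dong [10, Theorem 3.1], for Algorithm 1 below with Rule A:

*Let $A$ be quasi-monotone and Lipschitz continuous on $\mathscr H$ and sequentially weakly continuous on $C$, and let $S_D\ne\emptyset$. If no weak cluster point of $\{x^k\}$ is a zero of $A$, then $x^k\to P_{S_D}0$.*

Strong convergence is also available for non-monotone problems from methods that project onto sets cut out by half-spaces generated during the run [4, 15]. We study Algorithm 1 itself, which projects only onto $C$.

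The basic examples of quasi-monotone operators are the gradients of quasi-convex functions [7]. Their zeros can fill hypersurfaces and open sets, and they need not be weakly continuous. For such functions, steepest descent converges in finite dimensions [8] and the gradient flow converges weakly [5], whenever a minimizer exists. We are not aware of a strong convergence theorem for a Mann or Halpern type method that covers them. We prove the following.

1. Let $A=\nabla f$ be $L$-Lipschitz, with $f$ quasi-convex on $C$. Suppose that the limiting stepsize is below $1/(3L)$, or that Rule B below is used with $\mu<1/3$. Then every bounded run of Algorithm 1 converges strongly to a solution, and all runs are bounded if $f$ has a minimizer on $C$ (Theorem 3.2). Nothing is assumed about the zeros of $A$ or about weak continuity.
2. Let $A$ be Lipschitz and quasi-monotone, with $S_D\neq\emptyset$. Then it suffices, under the same stepsize bound, that $A$ be such a gradient on a spherical shell around $P_{S_D}0$ (Theorem 3.1). Under the hypotheses of [10], neither the shell condition nor the stepsize bound is needed.
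3. The assumption on zeros in [10] cannot simply be deleted, even for small stepsizes and a nonnegative multiple of a gradient (Example 4.4).

The proof borrows several tools: the forward-backward envelope [13, 16], comparison with points of lower function value [5, 8], a choice of indices in the spirit of [12], limit curves and Lyapunov levels as in [2], and integral inequalities as in [3]. The new steps are a Sard type argument for the least-norm points of the sublevel sets, and a proof that the iterates are relatively compact in norm.

Section 2 collects elementary facts. Section 3 states the algorithm and proves the theorems. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, and $P_K$ for the projection onto a nonempty, closed, and convex set $K$.

**Definition 2.1.** (a) $A$ is *quasi-monotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in\mathscr H$.

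(b) $f:\mathscr H\to\mathbb R$ is *quasi-convex on $C$* if $\{v\in C:f(v)\le\ell\}$ is convex for every $\ell\in\mathbb R$.

The first lemma is standard; (b) follows from (a).

**Lemma 2.1.** *Let $K'\subseteq K$ be nonempty, closed, and convex.*

(a) *$y=P_Kx$ if and only if $y\in K$ and $\langle x-y,v-y\rangle\le0$ for all $v\in K$.*

(b) $\|P_{K'}0-P_K0\|^2\le\|P_{K'}0\|^2-\|P_K0\|^2$.

**Lemma 2.2.** *Let $f$ be differentiable on $\mathscr H$ and quasi-convex on $C$.*

(a) *If $v,y\in C$ and $f(v)\le f(y)$, then $\langle\nabla f(y),y-v\rangle\ge0$.*

(b) *Let $q\in C$ satisfy $\langle\nabla f(q),v-q\rangle\ge0$ for all $v\in C$. If $q$ does not minimize $f$ on $C$, then equality holds for all $v\in C$. If moreover $f$ is quasi-convex on $\mathscr H$, then $\nabla f(q)=0$.*

*Proof.* For (a), differentiate $f(y+t(v-y))\le f(y)$ at $t=0^+$. For (b), take $v_0\in C$ with $f(v_0)<f(q)$, and let $v\in C$. For small $t>0$ we have $f((1-t)v_0+tv)<f(q)$, so (a) gives

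$$(1-t)\langle\nabla f(q),v_0-q\rangle+t\langle\nabla f(q),v-q\rangle\le0.$$

Both terms are nonnegative, hence zero. If $f$ is quasi-convex on $\mathscr H$, the inequality holds for every $v\in\mathscr H$, which forces $\nabla f(q)=0$. □

The next estimate follows by induction; compare [19].

**Lemma 2.3.** *Let $s_k,b\ge0$, $a_k\in[0,1]$, and $s_{k+1}\le(1-a_k)s_k+a_kb$ for $i\le k<j$. Then $s_j\le s_i\exp(-\sum_{k=i}^{j-1}a_k)+b$.*

## 3. Main Results

Conditions 3.1 and 3.2 are assumed throughout this section. The other two are invoked explicitly.

**Condition 3.1.** $A$ is $L$-Lipschitz continuous on $\mathscr H$, with $L>0$.

**Condition 3.2.** $\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, $\varepsilon_k>0$, $\varepsilon_k/\alpha_k\to0$, and $a\le\beta_k\le1-\alpha_k$ for some $a>0$.

**Condition 3.3.** $A$ is quasi-monotone and $S_D\ne\emptyset$.

**Condition 3.4** (on a set $U\subseteq\mathscr H$). There is $f:\mathscr H\to\mathbb R$, quasi-convex on $C$ and with $L$-Lipschitz gradient, such that $A=\nabla f$ on $U$. In addition, one of the following holds:

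(i) Rule A is used and $\lim_k\lambda_k<1/(3L)$;

(ii) $A=\nabla f$ on $\mathscr H$, Rule B is used, and $\mu<1/3$.

### 3.1. Algorithm

We use the conventions $0/0=0$ and $t/0=\infty$ for $t>0$.

**Algorithm 1** (Mann type self-adaptive Tseng method)

**Step 0.** Choose $\theta,\lambda_1>0$, $\mu\in(0,1)$, a summable sequence $\xi_k\ge0$, and $x^0,x^1\in\mathscr H$.

**Step 1.** Set $w^k=x^k+\theta_k(x^k-x^{k-1})$, where $\theta_k=\min\{\theta,\varepsilon_k/\|x^k-x^{k-1}\|\}$.

**Step 2.** Compute

$$y^k=P_C(w^k-\lambda_kAw^k),\qquad z^k=y^k-\lambda_k(Ay^k-Aw^k),$$

$$x^{k+1}=(1-\alpha_k-\beta_k)w^k+\beta_kz^k.$$

**Step 3.** Set $\lambda_{k+1}=\min\{\mu/L_k,\lambda_k+\xi_k\}$, increase $k$, and return to Step 1. Here $L_k$ is given by one of two rules.

*Rule A:* $L_k=\|Aw^k-Ay^k\|/\|w^k-y^k\|$.

*Rule B* (only for $A=\nabla f$): $L_k=\Lambda_k$, where $w^0=w^1$ and

$$\Lambda_k=\max\left\{\frac{\|Aw^k-Ay^k\|}{\|w^k-y^k\|},\ \frac{\|Aw^k-Aw^{k-1}\|}{\|w^k-w^{k-1}\|},\ \frac{2\big(f(w^k)-f(w^{k-1})-\langle\nabla f(w^{k-1}),w^k-w^{k-1}\rangle\big)}{\|w^k-w^{k-1}\|^2}\right\}.$$

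**Remark 3.1.** With Rule A, this is the algorithm of [10] without its stopping test. Condition 3.4(i) holds, for example, if $\lambda_1+\sum_k\xi_k<1/(3L)$. Rule B costs one value of $f$ per iteration and does not use $L$. The only property of Step 1 that we need is $\|w^k-x^k\|\le\varepsilon_k$.

**Lemma 3.1.** *The stepsizes converge to some $\lambda>0$, and $\limsup_k\lambda_kL_k\le\mu$. Under Condition 3.4, $\limsup_k\lambda_k\Lambda_k<1/3$.*

*Proof.* Since $L_k\le L$, induction gives $\lambda_k\ge\min\{\lambda_1,\mu/L\}$. The sequence $\lambda_k+\sum_{j\ge k}\xi_j$ is nonincreasing, so $\lambda_k\to\lambda>0$. Moreover, $\lambda_kL_k\le\mu\lambda_k/\lambda_{k+1}$. The last assertion follows from this in case (ii), and from $\Lambda_k\le L$ in case (i). □

### 3.2. Convergence analysis

Put $r_k=\|w^k-y^k\|$. We call $v\in C$ a *test point at $k$* if $\langle Ay^k,y^k-v\rangle\ge0$. The letter $M$ denotes positive constants that are independent of the iteration index and may change from line to line.

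**Lemma 3.2.** (a) *If $S_D\ne\emptyset$, then $\{x^k\}$ is bounded.*

(b) *Let $\{x^k\}$ be bounded. Then, for large $k$,*

$$\|x^k-y^k\|\le r_k+\varepsilon_k,\qquad\|x^{k+1}-x^k\|\le2r_k+M\alpha_k.\tag{3.1}$$

*There are $c_0>0$ and, for each $v\in C$, a sequence $\eta_k\to0$ such that*

$$\|x^{k+1}-v\|^2\le\|x^k-v\|^2-c_0r_k^2-2\alpha_k\big(\langle x^k,x^k-v\rangle-\eta_k\big)\tag{3.2}$$

*for all large $k$ at which $v$ is a test point.*

*Proof.* Fix $\nu\in(\mu,1)$. By Lemma 3.1, $\|z^k-y^k\|\le\nu r_k$ and $\|w^k-z^k\|\le2r_k$ for large $k$. Lemma 2.1(a) gives

$$\lambda_k\langle Ay^k,y^k-v\rangle\le\langle w^k-z^k,y^k-v\rangle,\quad\forall v\in C.\tag{3.3}$$

Hence, if $k$ is large and $v$ is a test point at $k$,

$$\begin{aligned}\|z^k-v\|^2&=\|w^k-v\|^2-r_k^2+\|z^k-y^k\|^2-2\langle w^k-z^k,y^k-v\rangle\\&\le\|w^k-v\|^2-(1-\nu^2)r_k^2.\end{aligned}\tag{3.4}$$

(a) A point $v\in S_D$ is a test point at every $k$. For large $k$, (3.4) yields

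$$\|x^{k+1}-v\|\le(1-\alpha_k)(\|x^k-v\|+\varepsilon_k)+\alpha_k\|v\|\le\max\{\|x^k-v\|,\|v\|+1\}.$$

(b) The sequences $\{w^k\}$, $\{y^k\}$, and $\{z^k\}$ are bounded. Put $u^k=w^k+\beta_k(z^k-w^k)$. Then $x^{k+1}=u^k-\alpha_kw^k$ and $\|u^k-x^k\|\le2r_k+\varepsilon_k$, which gives (3.1). With $2c_0=a(1-\nu^2)$, convexity and (3.4) give

$$\begin{aligned}\|x^{k+1}-v\|^2&=\|u^k-v\|^2-2\alpha_k\langle w^k,u^k-v\rangle+\alpha_k^2\|w^k\|^2\\&\le\|x^k-v\|^2-2c_0r_k^2-2\alpha_k\langle x^k,x^k-v\rangle+M(\varepsilon_k+\alpha_kr_k+\alpha_k^2).\end{aligned}$$

Since $M\alpha_kr_k\le c_0r_k^2+M^2\alpha_k^2/(4c_0)$ and $\varepsilon_k=o(\alpha_k)$, (3.2) follows. □

The next lemma is [10, Lemma 3.3] (see also [11]) in a form that does not need weak continuity.

**Lemma 3.3.** *Assume Condition 3.3. If $x^{k_n}\rightharpoonup q$ and $r_{k_n}\to0$, then $q\in C$, and either $q\in S_D$ or $Ay^{k_n}\to0$.*

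*Proof.* By (3.1), $y^{k_n}\rightharpoonup q$, so $q\in C$. If $q\notin S_D$, take $v\in C$ with $\langle Av,q-v\rangle>0$. By continuity, there is $t>0$ such that $\langle Av',y^{k_n}-v'\rangle>0$ for all $v'$ with $\|v'-v\|\le t$ and all large $n$. Quasi-monotonicity gives $\langle Ay^{k_n},y^{k_n}-v'\rangle\ge0$ for these $v'$. Therefore $t\|Ay^{k_n}\|\le\langle Ay^{k_n},y^{k_n}-v\rangle$, and (3.3) shows that $Ay^{k_n}\to0$. □

Under Condition 3.3, put $p=P_{S_D}0$. Let $\Gamma$ be the set of points $q\notin S_D$ with $\langle q,q-p\rangle\le0$ for which some subsequence satisfies

$$x^{k_n}\rightharpoonup q,\qquad r_{k_n}\to0,\qquad Ay^{k_n}\to0.$$

When $\Gamma\neq\emptyset$, put $R=\inf_{q\in\Gamma}\|q-p\|$.

**Lemma 3.4.** *Assume Condition 3.3. If $\{x^k\}$ does not converge strongly to $p$, then $\Gamma\ne\emptyset$ and*

$$R\le\liminf_k\|x^k-p\|\le\limsup_k\|x^k-p\|\le\|p\|.$$

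*Proof.* Put $V_k=\|x^k-p\|^2$, and use (3.2) with $v=p$. Since $2\langle x^k,x^k-p\rangle\ge V_k-\|p\|^2$, Lemma 2.3 gives $\limsup V_k\le\|p\|^2$.

Let $\ell>0$ satisfy either $\liminf V_k<\ell<\limsup V_k$ or $\ell=\lim V_k$. We claim that, along a subsequence,

$$V_{k_n}\to\ell,\qquad r_{k_n}\to0,\qquad\limsup_n\langle x^{k_n},x^{k_n}-p\rangle\le0.$$

In the first case, choose $k_n\to\infty$ with $V_{k_n}<\ell\le V_{k_n+1}$; all three properties follow from (3.2). In the second case, (3.2) gives $r_k\to0$. It also gives $\liminf\langle x^k,x^k-p\rangle\le0$, because $\sum\alpha_k=\infty$.

We may assume that $x^{k_n}\rightharpoonup q$. Then $\|q-p\|^2\le\ell$ and $\ell+\langle p,q-p\rangle\le0$. Hence $\langle q,q-p\rangle\le0$, and $q\notin S_D$ by Lemma 2.1(a). By Lemma 3.3, $q\in\Gamma$, so $R^2\le\ell$. Such numbers $\ell$ exist, and their infimum is $\liminf V_k$. □

The main work is in the following proposition.

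**Proposition 3.1.** *Let $\{x^k\}$ be bounded. Assume that Condition 3.4 holds on a set containing the ball $\{x:\|x-x^k\|<\delta\}$ for some fixed $\delta>0$ and all large $k$. Then $\{x^k\}$ converges strongly to some $x^*\in S$. The limit is the least-norm point of $\{v\in C:f(v)\le f(x^*)\}$ or of the closure of $\{v\in C:f(v)<f(x^*)\}$.*

*Proof.* Put

$$B=\sup_k\|x^k\|,\qquad\tau_k=\sum_{j<k}\alpha_j,\qquad K_\ell=\{v\in C:f(v)\le\ell\}.$$

Each $K_\ell$ is closed and convex. For large $k$ we have $Aw^k=\nabla f(w^k)$, and also $Ay^k=\nabla f(y^k)$ if $r_k<\delta/2$. By Lemma 2.2(a), for large $k$,

$$r_k<\delta/2,\quad v\in C,\quad f(v)\le f(y^k)\quad\Longrightarrow\quad v\text{ is a test point at }k.\tag{3.5}$$

Define the bounded sequence

$$\Phi_k=f(w^k)+\langle Aw^k,y^k-w^k\rangle+\frac{r_k^2}{2\lambda_k}.$$

For large $k$, it satisfies $|\Phi_k-f(y^k)|\le Mr_k^2$.

**Claim 1.** There is $c_1>0$ such that, for all large $k$,

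$$\Phi_{k+1}\le\Phi_k-c_1r_k^2+M(\alpha_k^2+\alpha_{k+1}^2).\tag{3.6}$$

By Lemma 3.1, choose $\kappa\in(0,1/3)$ with $\lambda_k\Lambda_k\le\kappa$ for large $k$. Put $X=\|w^{k+1}-y^k\|$ and $Y=\|w^{k+1}-w^k\|$. The point $y^{k+1}$ minimizes

$$v\mapsto\langle Aw^{k+1},v-w^{k+1}\rangle+\frac{\|v-w^{k+1}\|^2}{2\lambda_{k+1}}$$

over $C$. Comparison with $v=y^k$ gives

$$\begin{aligned}\Phi_{k+1}-\Phi_k\le{}&f(w^{k+1})-f(w^k)-\langle Aw^k,w^{k+1}-w^k\rangle\\&+\langle Aw^{k+1}-Aw^k,y^k-w^{k+1}\rangle+\frac{X^2}{2\lambda_{k+1}}-\frac{r_k^2}{2\lambda_k}.\end{aligned}$$

The terms other than the last two sum to at most $\Lambda_{k+1}(Y^2/2+XY)$. Hence

$$2\lambda_{k+1}(\Phi_{k+1}-\Phi_k)\le(1-\kappa)X^2+\kappa(X+Y)^2-\frac{\lambda_{k+1}}{\lambda_k}r_k^2.$$

We have $\|z^k-y^k\|\le\kappa r_k$. Also, $w^{k+1}$ differs from $w^k+\beta_k(z^k-w^k)$ by at most $\sigma_k=M(\alpha_k+\alpha_{k+1})$. Thus

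$$X\le(1-\beta_k+\beta_k\kappa)r_k+\sigma_k,\qquad X+Y\le(1+2\beta_k\kappa)r_k+2\sigma_k.$$

The function $\beta\mapsto(1-\kappa)(1-\beta+\beta\kappa)^2+\kappa(1+2\beta\kappa)^2$ is convex. It equals $1$ at $\beta=0$ and $1-(1-3\kappa)(1+\kappa)^2$ at $\beta=1$. Its value at $\beta_k$ is therefore at most $1-a(1-3\kappa)$. Since $\lambda_{k+1}/\lambda_k\to1$, Young's inequality applied to the terms $r_k\sigma_k$ gives (3.6).

**Claim 2.** We have $r_k\to0$, and $f(y^k)$ converges to some $c\in\mathbb R$.

By (3.6), it suffices to prove that $\Phi_k$ converges. Suppose that the interval $I=(\liminf\Phi_k,\limsup\Phi_k)$ is nonempty. Put $\bar\alpha_i=\sup_{l\ge i}\alpha_l$. Summing (3.6), we obtain, for large $i$ and all $j\ge i$,

$$\Phi_{j+1}\le\Phi_i-c_1\sum_{l=i}^jr_l^2+M\bar\alpha_i(\tau_j-\tau_i+2).\tag{3.7}$$

Fix $\ell_0<\ell$ in $I$. There are indices $m_n\le k_n$ with $m_n\to\infty$ and

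$$\Phi_{m_n}<\ell_0,\qquad\Phi_j<\ell\ \ (m_n\le j\le k_n),\qquad\Phi_{k_n+1}\ge\ell.\tag{3.8}$$

By (3.7), $\tau_{k_n}-\tau_{m_n}\to\infty$. Given $T>0$, let $i_n$ be the largest index with $\tau_{k_n}-\tau_{i_n}\ge T$. Then $i_n\ge m_n$ for large $n$. Uniformly for $i_n\le j\le k_n$, (3.7) gives $\ell\le\Phi_j-c_1r_j^2+o(1)$, while $\Phi_j<\ell$. Hence

$$\max_{i_n\le j\le k_n}\big(r_j+|f(y^j)-\ell|\big)\to0.\tag{3.9}$$

Since $\ell$ is arbitrary and $I$ is open, $K_\ell\ne\emptyset$ for every $\ell\in I$. Define

$$q_\ell=P_{K_\ell}0,\qquad N(\ell)=\|q_\ell\|^2.$$

The function $N$ is nonincreasing. By Lemma 2.1(b), $\ell\mapsto q_\ell$ is continuous wherever $N$ is.

Let $\ell$ be a continuity point of $N$. We show that $x^{k_n}\to q_\ell$. Take $\ell',\ell''\in I$ with $\ell_0<\ell'<\ell<\ell''$. For large $n$ and $i_n\le j\le k_n$, (3.9) and (3.5) show that $q_{\ell'}$ is a test point at $j$ and that $y^j\in K_{\ell''}$. The latter gives $\langle q_{\ell''},q_{\ell''}-y^j\rangle\le0$. Thus, uniformly in $j$,

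$$\langle q_{\ell'},q_{\ell'}-x^j\rangle\le M\|q_{\ell'}-q_{\ell''}\|+o(1),$$

where $M$ does not depend on $\ell'$, $\ell''$, or $T$. By (3.2),

$$\|x^{j+1}-q_{\ell'}\|^2\le(1-2\alpha_j)\|x^j-q_{\ell'}\|^2+2\alpha_j\big(M\|q_{\ell'}-q_{\ell''}\|+o(1)\big).$$

Lemma 2.3 yields

$$\limsup_n\|x^{k_n}-q_{\ell'}\|^2\le Me^{-2T}+M\|q_{\ell'}-q_{\ell''}\|.$$

Letting $T\to\infty$ and then $\ell',\ell''\to\ell$, we get $x^{k_n}\to q_\ell$.

By (3.9), $f(q_\ell)=\ell$. Passing to the limit in the definition of $y^{k_n}$ gives $q_\ell=P_C(q_\ell-\lambda Aq_\ell)$, so $q_\ell\in S$. Moreover, $Aq_\ell=\nabla f(q_\ell)$, and $q_\ell$ is not a minimizer of $f$ on $C$ because $K_{\ell_0}\neq\emptyset$. By Lemma 2.2(b), every continuity point $\ell$ of $N$ therefore satisfies

$$f(q_\ell)=\ell,\qquad\langle\nabla f(q_\ell),v-q_\ell\rangle=0,\quad\forall v\in C.\tag{3.10}$$

A monotone function has a finite derivative almost everywhere. Choose $\ell\in I$ at which $N$ has a finite derivative, and a continuity point $\ell_1>\ell$ in $I$. By (3.10), $q_{\ell_1}\ne q_\ell$, so $N(\ell_1)<N(\ell)$ by Lemma 2.1(b). For $t\in(0,1)$, the point $v_t=(1-t)q_\ell+tq_{\ell_1}$ lies in $C$, and (3.10) gives $f(v_t)\le\ell+Mt^2$. Hence, for small $t$,

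$$N(\ell+Mt^2)\le\|v_t\|^2\le N(\ell)-t\big(N(\ell)-N(\ell_1)\big).$$

This contradicts the finiteness of $N'(\ell)$ and proves Claim 2.

From now on, put

$$K=K_c,\qquad G=\{v\in C:f(v)<c\}.$$

The set $G$ is convex and possibly empty, and $\overline G\subseteq K$. By Claim 2 and (3.1), all weak cluster points of $\{x^k\}$ lie in $K$. A *window of length $h$* is a pair of index sequences $i_n\le j_n$ with $i_n\to\infty$ and $\tau_{j_n}-\tau_{i_n}\to h<\infty$.

**Claim 3.** On a window, the inequality

$$\|x^{j_n}-v\|^2\le\|x^{i_n}-v\|^2-2\sum_{l=i_n}^{j_n-1}\alpha_l\langle x^l,x^l-v\rangle+o(1)\tag{3.11}$$

holds for every $v\in\overline G$. It holds for every $v\in K$ if $y^l\notin G$ whenever $n$ is large and $i_n\le l<j_n$.

By (3.5), each $v\in G$ is a test point at all large $l$. Also, each $v\in K$ is a test point at every large $l$ with $y^l\notin G$. In both cases, summing (3.2) gives (3.11). The difference of the two sides, without the term $o(1)$, is affine in $v$, with slope bounded uniformly in $n$. Thus (3.11) extends from $G$ to $\overline G$.

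**Claim 4.** The sequence $\{x^k\}$ is relatively compact in norm. Moreover, if $x^{i_n}\to q_0$ and $x^{j_n}\to q_2$ on a window of length $h$, then

$$\|q_2-q_0\|^2\le8B^2h.\tag{3.12}$$

Say that an index sequence $k_n\to\infty$ has *state* $(q,e)$ if $x^{k_n}\rightharpoonup q$ and $\|x^{k_n}-q\|^2\to e$. Every such index sequence has a subsequence with a state. For a state, $q\in K$ and $\|q\|\le B$, and for every $v$,

$$\|x^{k_n}-v\|^2\to e+\|q-v\|^2,\qquad\langle x^{k_n},x^{k_n}-v\rangle\to e+\langle q,q-v\rangle.\tag{3.13}$$

Consider a window of length $h$ whose ends have states $(q_0,e_0)$ and $(q_2,e_2)$. Let $m_n$ be the first index $l\in[i_n,j_n]$ with $y^l\in G$, or $m_n=j_n$ if there is none. After passing to a subsequence, $(i_n,m_n)$ and $(m_n,j_n)$ are windows and $m_n$ has a state $(q_1,e_1)$. We may also assume that either $m_n=j_n$ for all $n$, or $y^{m_n}\in G$ for all $n$. In the latter case, $q_1\in\overline G$.

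By Claim 3, (3.11) holds on $(i_n,m_n)$ with $v=q_0$. It holds on $(m_n,j_n)$ with $v=q_1$, trivially so if $m_n=j_n$. Add these inequalities and use (3.13) together with $\|q_2-q_0\|^2\le2\|q_2-q_1\|^2+2\|q_1-q_0\|^2$. This gives

$$e_2+\tfrac12\|q_2-q_0\|^2\le e_0-2\liminf_n\Sigma_n,\tag{3.14}$$

where

$$\Sigma_n=\sum_{l=i_n}^{m_n-1}\alpha_l\langle x^l,x^l-q_0\rangle+\sum_{l=m_n}^{j_n-1}\alpha_l\langle x^l,x^l-q_1\rangle.$$

Each inner product is at least $-2B^2$, so

$$e_2+\tfrac12\|q_2-q_0\|^2\le e_0+4B^2h.\tag{3.15}$$

In particular, (3.12) holds.

Let $\Delta$ be the supremum of $e$ over all states, and suppose that $\Delta>0$. Choose $h\in(0,\Delta)$ so small that $\omega=h^2+4B^2h$ satisfies $\omega+2B\sqrt{2\omega}<\Delta/2$. Choose $j_n$ with a state $(q_2,e_2)$ such that $e_2>\Delta-h^2$. Since $\alpha_k\to0$, we can choose $i_n$ so that $(i_n,j_n)$ is a window of length $h$. Pass to a subsequence on which $i_n$ has a state, and split the window as above.

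Suppose that indices $l_n\in[i_n,j_n]$ have state $(q,e)$ along a subsequence. Applying (3.15) to $(l_n,j_n)$ along a further subsequence, and using $e\le\Delta$, we obtain

$$e\ge\Delta-\omega,\qquad\|q-q_2\|\le\sqrt{2\omega}.$$

This applies in particular to $q_0$ and $q_1$. Hence, for $v\in\{q_0,q_1\}$, (3.13) gives

$$\lim_n\langle x^{l_n},x^{l_n}-v\rangle\ge\Delta-\omega-2B\sqrt{2\omega}>\Delta/2.$$

The indices $l_n$ were arbitrary, so for large $n$ every inner product in $\Sigma_n$ is at least $\Delta/2$. Now (3.14) yields

$$\Delta-h^2<e_2\le\Delta-h\Delta,$$

contrary to $h<\Delta$. Thus $\Delta=0$. Every weakly convergent subsequence therefore converges strongly, which proves Claim 4.

Define $x(t)=x^k$ for $\tau_k\le t<\tau_{k+1}$, and let $t_n\to\infty$. By Claim 4 and a diagonal argument, a subsequence of $x(t_n+\cdot)$ converges strongly at every rational point. By (3.12), the limit extends to a continuous curve $\gamma:\mathbb R\to K$, and $x(t_n+s_n)\to\gamma(s)$ whenever $s_n\to s$. The convergence is therefore uniform on bounded intervals. We call $\gamma$ a *limit curve*. Let $E$ consist of $P_K0$ and, if $G\neq\emptyset$, also $P_{\overline G}0$.

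**Claim 5.** Along a limit curve, $\|\gamma\|$ is nonincreasing. If $\|\gamma\|$ is constant on an interval of positive length, then $\gamma$ equals a point of $E$ there.

Passing to the limit in (3.11), we get, for $s<t$,

$$\|\gamma(t)-v\|^2\le\|\gamma(s)-v\|^2-2\int_s^t\langle\gamma(u),\gamma(u)-v\rangle\,du.\tag{3.16}$$

This holds for all $v\in\overline G$. It also holds for all $v\in K$ if $\gamma([s,t])\cap\overline G=\emptyset$. Indeed, the compact set $\gamma([s,t])$ then has positive distance from $\overline G$, so the corresponding points $y^l$ eventually lie outside $G$.

Consequently, for every $s$, we may take $v=\gamma(s)$ in (3.16) for all $t$ in some interval $[s,s+h_0]$ with $h_0>0$. For $h\le h_0$, the number $d=\max_{s\le t\le s+h}\|\gamma(t)-\gamma(s)\|$ then satisfies $d^2\le2Bhd$. Thus the upper right Dini derivative of the continuous curve $\gamma$ is at most $2B$ everywhere. It follows that $\gamma$ is Lipschitz, and hence differentiable almost everywhere.

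At a point $s$ of differentiability, take $v=\gamma(s)$ and $t=s+h$ in (3.16), divide by $h^2$, and let $h\downarrow0$. We obtain

$$\|\gamma'(s)\|^2\le-\langle\gamma(s),\gamma'(s)\rangle=-\frac12\frac{d}{ds}\|\gamma(s)\|^2.$$

So $\|\gamma\|$ is nonincreasing. On an interval where it is constant, $\gamma$ equals a fixed point $q$. If $q\in\overline G$, then (3.16) gives $\langle q,q-v\rangle\le0$ for all $v\in\overline G$, so $q=P_{\overline G}0$. If $q\notin\overline G$, the same inequality holds for all $v\in K$, so $q=P_K0$.

**Claim 6.** The sequence $\{x^k\}$ converges strongly to a point of $E\cap S$.

Suppose that $\|x^k\|$ does not converge. Choose $\ell_0<\ell$ strictly between its lower and upper limits, such that $\ell$ is not the norm of a point of $E$. Choose $m_n\le k_n$ as in (3.8), with $\|x^k\|$ in place of $\Phi_k$. By (3.1) and Claim 2, $\|x^{k_n}\|\to\ell$. By Claim 4, $\tau_{k_n}-\tau_{m_n}\ge h$ for some $h>0$ and all large $n$.

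A limit curve for $t_n=\tau_{k_n}$ thus satisfies $\|\gamma(s)\|\le\ell=\|\gamma(0)\|$ on $[-h,0]$. By Claim 5, $\|\gamma\|$ is constant there and $\gamma(0)\in E$. This contradicts the choice of $\ell$.

Hence $\|x^k\|$ converges, and every limit curve has constant norm. Each cluster point of $\{x^k\}$ is $\gamma(0)$ for some limit curve, so it belongs to $E$. By Lemma 2.1(b), two points of $E$ with the same norm coincide. Therefore $x^k\to x^*\in E$. Finally, Claim 2 gives $f(x^*)=c$ and $x^*=P_C(x^*-\lambda Ax^*)$, that is, $x^*\in S$. □

**Theorem 3.1.** *Assume Conditions 3.1–3.3, and let $p=P_{S_D}0$. If $\Gamma\ne\emptyset$, assume also that, for some $\delta>0$, Condition 3.4 holds on the shell*

$$U=\{x\in\mathscr H:R-\delta<\|x-p\|<\|p\|+\delta\}.$$

*Then the sequence generated by Algorithm 1 converges strongly to some $x^*\in S$. If $\Gamma=\emptyset$, then $x^*=p$. Otherwise, $x^*\notin S_D$, $Ax^*=0$, and*

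$$\|x^*\|^2+\|x^*-p\|^2\le\|p\|^2.$$

*Proof.* The sequence is bounded by Lemma 3.2(a). If $\Gamma=\emptyset$, then $x^k\to p$ by Lemma 3.4.

If $\Gamma\neq\emptyset$, the sequence has a weak cluster point outside $S_D$, so it does not converge to $p$. By Lemma 3.4, $U$ contains the ball of radius $\delta/2$ about $x^k$ for all large $k$. Proposition 3.1 gives $x^k\to x^*\in S$. Then $\Gamma=\{x^*\}$. Hence $x^*\notin S_D$, $Ax^*=0$ by continuity, and $\langle x^*,x^*-p\rangle\le0$. The last inequality is equivalent to the stated one. □

**Remark 3.2.** If $A$ is sequentially weakly continuous on $C$, every point of $\Gamma$ is a weak cluster point of $\{x^k\}$ and a zero of $A$. The hypothesis of [10, Theorem 3.1] therefore gives $\Gamma=\emptyset$, and that theorem is a special case of Theorem 3.1.

**Theorem 3.2.** *Let $f:\mathscr H\to\mathbb R$ be quasi-convex on $C$, let $A=\nabla f$ be $L$-Lipschitz, and assume Condition 3.2. Use either Rule A with $\lim_k\lambda_k<1/(3L)$, or Rule B with $\mu<1/3$.*

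(a) *If $\{x^k\}$ is bounded, it converges strongly to some $x^*\in S$.*

(b) *The sequence is bounded if $f$ attains its minimum on $C$, in particular if $C$ is bounded.*

(c) *In case (a), either $x^*$ is the least-norm minimizer of $f$ on $C$, or $\nabla f(x^*)$ is orthogonal to $C-x^*$. If $f$ is quasi-convex on $\mathscr H$, the second alternative can be replaced by $\nabla f(x^*)=0$.*

*Proof.* Part (a) is Proposition 3.1 with Condition 3.4 on $\mathscr H$.

Minimizers belong to $S_D$ by Lemma 2.2(a), so (b) follows from Lemma 3.2(a). A minimizer exists for bounded $C$ because the nonempty sublevel sets are nested and weakly compact.

If $x^*$ is a minimizer, then $\{v\in C:f(v)<f(x^*)\}$ is empty, and Proposition 3.1 shows that $x^*$ is the least-norm minimizer. Otherwise, Lemma 2.2(b) applies. This proves (c). □

## 4. Examples

The examples are analytic; no numerical experiments are reported. The first has a large zero set and is not weakly continuous.

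**Example 4.1.** Let $C=\mathscr H=\ell_2$ and $u\in\mathscr H$, and let $F\subset(1,\infty)$ be nonempty and closed in $\mathbb R$. Define

$$g(x)=\sqrt{1+\|x-u\|^2},\qquad f(x)=\int_1^{g(x)}\min\{1,\operatorname{dist}(t,F)\}\,dt.$$

The function $f$ is quasi-convex, is minimal at $u$, and has a Lipschitz gradient $A$. The zeros of $A$ are $u$ and all the spheres $\{g=t\}$ with $t\in F$.

Every point $x\neq u$ inside the smallest of these spheres has $Ax\ne0$ and is a weak limit of zeros. So $A$ is not sequentially weakly continuous. It also violates the weaker assumption, used in [14, 18], that $\|Ax\|\le\liminf\|Ax^n\|$ whenever $x^n\rightharpoonup x$. Under either stepsize hypothesis of Theorem 3.2, every run converges strongly.

The next example shows that the limit can lie outside $S_D$ for an open set of starting points.

**Example 4.2.** Let $\mathscr H=\mathbb R$, $C=(-\infty,2]$, and $Ax=-|x-1|/4$. Then $A$ is the derivative of a decreasing function, $S_D=\{2\}$, and $S=\{1,2\}$. Use Rule A with $\lambda_1+\sum\xi_k\le1$ and $\varepsilon_k\le\alpha_k/2$.

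If $x^k\le1$, then $w^k\le1+\varepsilon_k$ and the projection in Step 2 is inactive. Hence

$$z^k-1\le w^k-1+\tfrac5{16}|w^k-1|\le2\varepsilon_k,\qquad x^{k+1}-1\le2\varepsilon_k-\alpha_k\le0.$$

By Theorem 3.2, every run with $x^1\le1$ converges to the zero $1$. The hypothesis of [10] fails for all these runs.

Theorem 3.1 also covers operators that are not gradients and have large zero sets.

**Example 4.3.** Let $C=\mathscr H=\mathbb R^2$, let $J$ be the rotation by $\pi/2$, and fix $u\in\mathbb R^2$. Let $h\ge0$ be Lipschitz on $[0,\infty)$, positive on $[0,2)$, and eventually constant. With $\rho=\|x-u\|$, put

$$Ax=h(\rho)\big(x-u+\max\{0,1-\rho\}J(x-u)\big).$$

The map $x\mapsto\max\{0,1-\rho\}(x-u)$ is $1$-Lipschitz, so the bracket is monotone. Thus $A$ is quasi-monotone, and it is Lipschitz. Testing (1.2) on segments starting at $u$ shows that $S_D=\{u\}$.

The derivative of $A$ at $u$ is not symmetric, so $A$ is not a gradient. For $\rho\geq1$, however, $A$ is the gradient of the quasi-convex function $\int_0^\rho th(t)\,dt$. All zeros other than $u$ satisfy $\rho\ge2$. Under the stepsize bound in Condition 3.4(i), Theorem 3.1 applies with $\delta=1$, whatever circles and annuli the zeros fill.

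Finally, the gradient structure cannot be weakened to a nonnegative multiple of a gradient.

**Example 4.4.** Let $C=\{(s,t)\in\mathbb R^2:s\le1\}$ and

$$A(s,t)=(-\phi(t),0),\qquad\phi(t)=\tfrac1{20}|t|(2+\sin\log|t|),\qquad\phi(0)=0.$$

Then $A$ is a nonnegative multiple of the gradient of $-s$. It is quasi-monotone and $\frac15$-Lipschitz, and $S_D=\{s=1\}$.

Use Rule A with $\lambda_1=1$, $\xi_k=0$, $\alpha_k=1/(k+2)$, $\beta_k=1/2$, and $\varepsilon_k=k^{-3}$. Write $x^k=(s_k,t_k)$, and start with $t_1=2$. The points $w^k$ and $y^k$ have the same second coordinate. Hence $Ay^k=Aw^k$, $z^k=y^k$, and $\lambda_k=1<1/(3L)$. Thus

$$(k+2)x^{k+1}=(k+1)w^k+\tfrac{k+2}2(y^k-w^k).$$

Since $\sum(k+1)k^{-3}<3$, the second coordinate gives $(k+1)t_k\to T$ for some $T\in(1,7)$. With $\psi_k=\log(T/k)$, the first coordinate gives

$$(k+2)s_{k+1}\le(k+1)s_k+\tfrac T{40}(2+\sin\psi_k)+o(1),$$

with equality when the projection is inactive. Consequently, $\limsup s_k\le3T/40<1$, and the projection is inactive for large $k$. Summing and comparing with an integral, we obtain

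$$s_k=\tfrac T{40}\big(2+\tfrac12\sin\psi_k+\tfrac12\cos\psi_k\big)+o(1).$$

The iterates therefore do not converge. All hypotheses of [10, Theorem 3.1] hold here except the one on zeros.

## 5. Conclusion

For Lipschitz gradients of quasi-convex functions, bounded runs of the Mann type Tseng method converge strongly with no assumption on zeros and no weak continuity. This holds when the limiting stepsize is below $1/(3L)$, and also under Rule B with $\mu<1/3$, which does not use $L$. For Lipschitz quasi-monotone operators with a dual solution, the gradient structure is needed only on a shell, and not at all in the situation of [10]. Example 4.4 shows that some additional hypothesis is necessary. We do not know whether the stepsize bound can be removed from Theorem 3.2 under Rule A.
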